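\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Scalar Bakry--\'Emery Implies Exactly Four Moments\\ in the L\"owner Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Poincar\'e inequality bounds the variance of a Hermitian matrix valued Lipschitz function in the L\"owner order, independently of the matrix size. We ask which higher moments obey such a bound. We prove that the fourth moment does, for every ergodic reversible Markov semigroup satisfying the scalar Bakry--\'Emery condition with positive curvature. No higher moment does in general, even in Gaussian space. More precisely, for products of the measure with density proportional to $e^{-|x|^r/r}$, $1\le r\le 2$, the worst tail in the L\"owner order over all dimensions and matrix sizes is $(4+o(1))t^{-2r}$, and the bounded moments are exactly those of order at most $2r$.
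\end{abstract}

\section{Introduction}
A Poincar\'e inequality speaks only of variances, yet it has been known since \cite{GM} that it controls every moment of a real valued Lipschitz function. Garg, Kathuria and Srivastava \cite{GKS} showed that the inequality itself passes to functions $f$ with values in the space $\HH_d$ of $d\times d$ Hermitian matrices (see also \cite[Proposition 2.4]{HTa}). If a reversible Markov process has scalar Poincar\'e constant $\alpha$, then
\begin{equation}\label{eqn:gks}
\E f^2\preceq \alpha\,\EE_d(f)\qquad\text{whenever }\E f=0,
\end{equation}
where $\EE_d$ is the matrix Dirichlet form and $\preceq$ is the L\"owner order.

The known ways of continuing to higher moments take a trace. This gives the tail bound $d\,e^{-ct}$ for the operator norm of a Lipschitz $f$ \cite{ABY,HTa}, and $d\,e^{-ct^2}$ under the Bakry--\'Emery condition \cite{HTb}. Recent extensions \cite{JW,GJXZ,Ercan} likewise estimate noncommutative $L_p$ norms or extreme eigenvalues. Inequality \eqref{eqn:gks} carries a different kind of information. For every fixed unit vector $\xi$, it bounds the variance of the averaged spectral measure $S\mapsto \E\,\xi^*\one_S(f)\xi$, with no factor depending on $d$. This measure is the law of the outcome when the random observable $f$ is measured in the state $\xi$.

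In this note we ask how concentrated that law is. For a Gaussian series $f=\sum_i x_iA_i$ with $\sum_iA_i^2\preceq I$ it is subgaussian: each pairing in Wick's formula has norm at most one (cf.\ \cite{Buc}), so $\E f^{2k}\preceq(2k-1)!!\,I$. We show that for nonlinear functions the worst tail is polynomial, and we find it. We have not seen the question considered before.

To state the results, let $(X_\tau)_{\tau\ge0}$ be a stationary, ergodic, reversible Markov process on $(\Omega,\mu)$, with semigroup $P_\tau$, generator $\LL$ and Dirichlet domain $D(\EE)$; see \cite{BGL} for background. We assume throughout that it has a carr\'e du champ, meaning that
\[
\Gamma(f):=\lim_{\tau\to0}\frac1{2\tau}\E\big[(f(X_\tau)-f(X_0))^2\,\big|\,X_0\big]
\]
exists in $L^1(\mu)$ for every $f:\Omega\to\HH_d$ with entries in $D(\EE)$. Then $\EE_d(f)=\E\,\Gamma(f)$. For a Langevin diffusion on $\R^n$ one has $\Gamma(f)=\sum_i(\partial_if)^2$. Call $f$ \emph{$L$-Lipschitz} if $\Gamma(f)\preceq L^2I$ almost everywhere, and \emph{normalized} if it is $1$-Lipschitz and $\E f=0$. Write $|f|=(f^2)^{1/2}$, write $\one_{|f|\ge t}$ for the spectral projection, and write $\|\cdot\|$ for the operator norm. The $p$th moment analogue of \eqref{eqn:gks} is
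\begin{equation}\label{eqn:Pp}
\E|f|^p\preceq A\,\EE_d(f)\qquad\text{for all $d$ and all normalized }f:\Omega\to\HH_d .
\end{equation}
It implies $\E|f|^p\preceq AI$.

\begin{theorem}\label{thm:four}
Suppose the process satisfies the scalar Bakry--\'Emery condition with constant $\alpha>0$, i.e.,
\begin{equation}\label{eqn:BE}
\Gamma(P_\tau u)\le e^{-2\tau/\alpha}P_\tau\Gamma(u)\qquad\text{for all real }u\in D(\EE)\text{ and }\tau>0 .
\end{equation}
Then every normalized $f:\Omega\to\HH_d$ satisfies
\[
\E f^4\preceq C\alpha^2\,\EE_d(f)\qquad\text{and}\qquad
\E\,\one_{|f|\ge t}\preceq\frac{(4+o(1))\,\alpha^2}{t^4}\,\EE_d(f),
\]
where $C$ is a universal constant and $o(1)$ is a universal function of $t/\sqrt\alpha$ vanishing at infinity.
\end{theorem}

Condition \eqref{eqn:BE} holds for Gaussian and uniformly log-concave measures, for compact manifolds of positive Ricci curvature, and (with $\alpha=2$) for any product measure whose coordinates are resampled at unit rate \cite{BGL,HTb}. The next theorem explains why the fourth moment is a barrier.

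\begin{theorem}\label{thm:self}
Suppose the process satisfies \eqref{eqn:Pp} for some $p>2$ and $A>0$. Then every normalized $f:\Omega\to\HH_d$ satisfies
\[
\P(\|f\|\ge t)\le 2d\exp\big(-c_p\,t^{p/2}/\sqrt A\,\big)\qquad\text{for all }t\ge0,
\]
where $c_p>0$ depends only on $p$.
\end{theorem}

Thus Theorem \ref{thm:four} contains, up to constants, the subgaussian tail bound of Huang and Tropp \cite{HTb}. In the other direction, \eqref{eqn:Pp} with $p>4$ is incompatible with Gaussian tails. Our last theorem shows that even the weaker bound $\E|f|^p\preceq AI$ fails there, and that every critical exponent between $2$ and $4$ occurs. Let $\mu_r$ be the probability measure on $\R$ with density proportional to $e^{-|x|^r/r}$.

\begin{theorem}\label{thm:sharp}
Fix $1\le r\le2$ and consider $(\R^n,\mu_r^{\otimes n})$ with $\Gamma(f)=\sum_i(\partial_if)^2$. Let $f$ range over normalized functions $\R^n\to\HH_d$.
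\begin{enumerate}
\item[(a)] Inequality \eqref{eqn:Pp} holds for $p=2r$, with $A$ depending only on $r$.
\item[(b)] As $t\to\infty$,
\[ \sup_{n,d,f}\big\|\E\,\one_{|f|\ge t}\big\|=(4+o(1))\,t^{-2r}. \]
\item[(c)] For $p\ge2r$ and $d\ge2$, up to factors depending only on $p$ and $r$,
\[ \sup_{n,f}\big\|\E|f|^p\big\|\asymp(\log d)^{p/r-2}. \]
\end{enumerate}
\end{theorem}

The measure $\mu_1^{\otimes n}$ has Poincar\'e constant $4$. So by (b), under a Poincar\'e inequality alone, Chebyshev's inequality applied to \eqref{eqn:gks} is asymptotically optimal, including the constant. For $1<r<2$, part (a) and Theorem \ref{thm:self} give $\P(\|f\|\ge t)\le2d\,e^{-c_rt^r}$ uniformly in $n$. This is a matrix form of a scalar tail bound of Talagrand \cite{Tal}, and it improves on the exponential rate that \cite{ABY,HTa} give for these measures. We do not know whether \eqref{eqn:BE} can be replaced by a logarithmic Sobolev inequality in Theorem \ref{thm:four}.

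The proofs start, as in \cite{GKS}, from the vector valued function $f\xi$. We then ask how much energy a vector valued function must have in order to stay in the top eigenspaces of $f$. The tools are matrix versions of familiar scalar ones: the semigroup proof of transportation-information inequalities \cite{GLWY}, IMS localization \cite{Sim}, and the decay estimates of Agmon and Davies \cite{Agm,Dav}. Section \ref{sec:curved} treats the positively curved case, where the energy bound takes a few lines. Theorems \ref{thm:self} and \ref{thm:sharp} are proved in Sections \ref{sec:self} and \ref{sec:sharp}.

\section{Positively Curved Case}\label{sec:curved}

Write $\Delta g=g(X_\tau)-g(X_0)$, and $\|Z\|_{(\tau)}^2=\E|Z|^2/(2\tau)$ for a random vector $Z$. For square integrable $\eta:\Omega\to\C^d$, let $\|\eta\|_2^2=\E|\eta|^2$ and $\EE(\eta)=\lim_{\tau\to0}\|\Delta\eta\|_{(\tau)}^2\in[0,\infty]$. This is the sum of the Dirichlet energies of the coordinates of $\eta$. By the definition of $\Gamma$, if $g$ is $L$-Lipschitz and $\eta$ is bounded and measurable, then
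\begin{equation}\label{eqn:lip}
\|(\Delta g)\,\eta(X_0)\|_{(\tau)}^2\le L^2\|\eta\|_2^2+\eps_\tau\|\eta\|_\infty^2,
\end{equation}
where $\eps_\tau\to0$ and $\eps_\tau$ does not depend on $\eta$.

For $t>0$, let $\Lambda(t)$ be the infimum of $\EE(\zeta)$ over all $d$, all normalized $f:\Omega\to\HH_d$, and all bounded $\zeta:\Omega\to\C^d$ with
\begin{equation}\label{eqn:top}
\|\zeta\|_2=1\qquad\text{and}\qquad\one_{f\ge t}\,\zeta=\zeta .
\end{equation}
Theorem \ref{thm:four} is a consequence of the two propositions below, with $w=t^{1/2}\alpha^{1/4}$, $q=2$, $B=4\alpha^2$ and $t_0=\sqrt\alpha$. The second proposition does not use curvature and will be needed again.

\begin{proposition}\label{prop:energy}
Under \eqref{eqn:BE}, the Poincar\'e inequality holds with constant $\alpha$, and $\Lambda(t)\ge t^2/(4\alpha^2)$ for all $t>0$.
\end{proposition}

\begin{proposition}\label{prop:moments}
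Suppose the Poincar\'e inequality holds with constant $\alpha$, and let $f$ be normalized.
\begin{enumerate}
\item[(i)] For $0<w<t$ with $\Lambda(t-w)>0$, and a universal constant $C$,
\[ \E\,\one_{|f|\ge t}\preceq\frac{(1+C\sqrt\alpha/w)^2}{t^2\,\Lambda(t-w)}\,\EE_d(f). \]
\item[(ii)] If $q,B,t_0>0$ and $\Lambda(t)\ge t^q/B$ for all $t\ge t_0$, then
\[ \E|f|^{q+2}\preceq C_q\big(B+B\alpha/t_0^2+\alpha t_0^q\big)\,\EE_d(f). \]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
Integrating \eqref{eqn:BE} gives $\EE(P_\tau u)\le e^{-2\tau/\alpha}\EE(u)$. By ergodicity, $\mathrm{Var}(u)=2\int_0^\infty\EE(P_\tau u)\,d\tau\le\alpha\EE(u)$.

Let $f$ be normalized. Applying \eqref{eqn:BE} to the real and imaginary parts of the coordinates of $f\xi$, for each $\xi\in\C^d$, shows that $g=P_sf$ is $e^{-s/\alpha}$-Lipschitz. Let $\zeta$ be bounded, of finite energy, and satisfy \eqref{eqn:top}. The pair $(X_0,X_\tau)$ is exchangeable, so
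\begin{align*}
\E\,\zeta^*(g-P_\tau g)\zeta&=\tfrac12\,\E\tr\big[\Delta(\zeta\zeta^*)\,\Delta g\big]\\
&=\tfrac12\,\E\re\big\langle\Delta\zeta,(\Delta g)(\zeta(X_0)+\zeta(X_\tau))\big\rangle
=\E\re\big\langle\Delta\zeta,(\Delta g)\zeta(X_0)\big\rangle .
\end{align*}
Divide by $\tau$, apply Cauchy--Schwarz and \eqref{eqn:lip}, and let $\tau\to0$. For $s>0$ this gives
\[
\Big|\frac{d}{ds}\E\,\zeta^*(P_sf)\zeta\Big|\le2e^{-s/\alpha}\EE(\zeta)^{1/2}.
\]
Since $P_sf\to0$ in $L^2$ as $s\to\infty$, integration yields $t\le\E\,\zeta^*f\zeta\le2\alpha\,\EE(\zeta)^{1/2}$.
\end{proof}

For the second proposition we split a vector valued function along the spectrum of $f$. Call $\phi:\R\to\R$ a \emph{cutoff} if $\phi'\in C_c^\infty(\R)$. Write $\phi'(x)=\int e^{i\omega x}m(\omega)\,d\omega$ and put $[\phi]=\int|m|$. Note that $[\phi((\cdot-a)/w)]=[\phi]/|w|$.

\begin{lemma}\label{lem:loc}
Let $f$ be $1$-Lipschitz. Then $\phi(f)$ is $[\phi]$-Lipschitz for every cutoff $\phi$. If $\phi_1,\dots,\phi_J$ are cutoffs with $\sum_j\phi_j^2\le M^2$, and $\eta$ is bounded, then
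\[
\Big(\sum_j\EE(\phi_j(f)\eta)\Big)^{1/2}\le M\,\EE(\eta)^{1/2}+\Big(\sum_j[\phi_j]^2\Big)^{1/2}\|\eta\|_2 .
\]
\end{lemma}
\begin{proof}
Duhamel's formula gives
\[
\Delta\phi(f)=\int m(\omega)\int_0^1e^{is\omega f(X_\tau)}\,(\Delta f)\,e^{i(1-s)\omega f(X_0)}\,ds\,d\omega .
\]
The unitary on the left preserves lengths, and the one on the right is a function of $X_0$. So for bounded measurable $\eta$, Minkowski's inequality and \eqref{eqn:lip} give
\begin{equation}\label{eqn:duhamel}
\limsup_{\tau\to0}\|(\Delta\phi(f))\,\eta(X_0)\|_{(\tau)}\le[\phi]\,\|\eta\|_2 .
\end{equation}
Constant $\eta$ show that the entries of $\phi(f)$ lie in $D(\EE)$. Then \eqref{eqn:duhamel} reads $\E\,\eta^*\Gamma(\phi(f))\eta\le[\phi]^2\|\eta\|_2^2$ for all bounded $\eta$, which is the first claim. For the second, write
\[
\Delta(\phi_j(f)\eta)=\phi_j(f(X_\tau))\,\Delta\eta+(\Delta\phi_j(f))\,\eta(X_0).
\]
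The squared lengths of the first terms sum to at most $M^2|\Delta\eta|^2$, and \eqref{eqn:duhamel} bounds the second terms.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Let $\eta$ be bounded. For (i), take a cutoff $0\le\phi\le1$ equal to $0$ on $(-\infty,t-w]$ and to $1$ on $[t,\infty)$, with $[\phi]\le C/w$. Apply the definition of $\Lambda$ to $f$ and to $-f$, and then Lemma \ref{lem:loc} with $M=1$:
\begin{equation}\label{eqn:weak}
\|\one_{|f|\ge t}\,\eta\|_2^2\le\sum_\pm\|\phi(\pm f)\eta\|_2^2
\le\frac{\big(\EE(\eta)^{1/2}+C\|\eta\|_2/w\big)^2}{\Lambda(t-w)} .
\end{equation}
For (ii), take a cutoff $0\le\phi\le1$ supported in $(1,8)$ and equal to $1$ on $[2,4]$. For $j\ge0$ let $t_j=2^jt_0$ and $\phi_{j,\pm}(x)=\phi(\pm x/t_j)$. Then
\[
\sum_{j,\pm}\phi_{j,\pm}^2\le3,\qquad\sum_{j,\pm}[\phi_{j,\pm}]^2\le\frac{C}{t_0^2},\qquad
|x|^q\le(2t_0)^q+\sum_{j,\pm}(4t_j)^q\phi_{j,\pm}(x)^2 .
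\]
By hypothesis $t_j^q\|\phi_{j,\pm}(f)\eta\|_2^2\le B\,\EE(\phi_{j,\pm}(f)\eta)$. Applying Lemma \ref{lem:loc} to the partial sums, we obtain
\begin{equation}\label{eqn:strong}
\E\,\eta^*|f|^q\eta\le(2t_0)^q\|\eta\|_2^2+C4^qB\big(\EE(\eta)+\|\eta\|_2^2/t_0^2\big).
\end{equation}
Projecting the values of $\eta$ onto a ball centered at $0$ increases neither $\|\eta\|_2$ nor $\EE(\eta)$. So by Fatou's lemma, \eqref{eqn:weak} and \eqref{eqn:strong} extend to unbounded $\eta$ of finite energy.

Now take $\eta=f\xi$ with $\xi\in\C^d$. Then $\EE(\eta)=\xi^*\EE_d(f)\xi$, and $\|\eta\|_2^2\le\alpha\EE(\eta)$ by \eqref{eqn:gks}. The left side of \eqref{eqn:weak} is at least $t^2\,\xi^*(\E\,\one_{|f|\ge t})\xi$, and the left side of \eqref{eqn:strong} equals $\xi^*(\E|f|^{q+2})\xi$.
\end{proof}

\section{Proof of Theorem \ref{thm:self}}\label{sec:self}

The idea is to hide an arbitrary test vector in one extra row and column. Let $f$ be normalized. Let $\eta:\Omega\to\C^d$ have finite energy, with $\Gamma(\eta):=\sum_k\big(\Gamma(\re\eta_k)+\Gamma(\operatorname{Im}\eta_k)\big)\le L^2$ for some finite $L$. Suppose first that $\E\eta=0$. The function
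\[
f_\eps=\begin{pmatrix}0&\eps\eta^*\\ \eps\eta&f\end{pmatrix}
\]
is centered and $(1+\eps L)$-Lipschitz, and it maps the first basis vector to $\eps(0,\eta)$. The top left entry of \eqref{eqn:Pp} for $f_\eps/(1+\eps L)$ therefore reads
\[
\eps^2\,\E\big\langle(0,\eta),|f_\eps|^{p-2}(0,\eta)\big\rangle\le A(1+\eps L)^{p-2}\eps^2\,\EE(\eta).
\]
Letting $\eps\to0$, Fatou's lemma gives $\E\,\eta^*|f|^{p-2}\eta\le A\,\EE(\eta)$. For a constant unit vector $\xi$, H\"older's inequality and \eqref{eqn:Pp} give $\E\,\xi^*|f|^{p-2}\xi\le A^{1-2/p}$. Splitting off the mean, we get, without the assumption $\E\eta=0$,
\begin{equation}\label{eqn:mult}
\E\,\eta^*|f|^{p-2}\eta\le2A\,\EE(\eta)+2A^{1-2/p}\|\eta\|_2^2 .
\end{equation}

Let $N(t)=\E\tr\one_{|f|\ge t}$. Take a cutoff $0\le\phi\le1$ with $|\phi'|\le2/w$, equal to $0$ on $[-t,t]$ and to $1$ outside $(-t-w,t+w)$. For real $a,b$,
\[
(\phi(a)-\phi(b))^2\le4w^{-2}(a-b)^2(\one_{|a|\ge t}+\one_{|b|\ge t}).
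\]
Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $f(X_0)$ and $f(X_\tau)$. Summing the inequality with weights $|\langle u_i,v_j\rangle|^2$ gives
\[
\tr(\Delta\phi(f))^2\le4w^{-2}\tr\big[(\Delta f)^2\big(\one_{|f(X_0)|\ge t}+\one_{|f(X_\tau)|\ge t}\big)\big].
\]
By exchangeability and \eqref{eqn:lip}, it follows that $\tr\EE_d(\phi(f))\le8N(t)/w^2$.

By Lemma \ref{lem:loc}, inequality \eqref{eqn:mult} applies to each column of $\phi(f)$. Summing over the columns,
\[
\big(t^{p-2}-2A^{1-2/p}\big)\,\E\tr\phi(f)^2\le16A\,N(t)/w^2 .
\]
Hence $N(t+w)\le32A\,w^{-2}t^{2-p}N(t)$ for all $w>0$ and $t\ge t_0:=4^{1/(p-2)}A^{1/p}$. Fix $t\ge t_0$ and set $w=8\sqrt A\,t^{1-p/2}$. Then $N(t'+w)\le N(t')/2$ for all $t'\ge t$, so
\[
\P(\|f\|\ge2t)\le N(2t)\le d\,2^{-\lfloor t/w\rfloor}\le2d\,2^{-t^{p/2}/(8\sqrt A)} .
\]
This proves the theorem at levels at least $2t_0$. At lower levels its right side exceeds $1$ if $c_p$ is small enough. \qed

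\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Let $V(x)=|x|^r/r$ and $\LL=\sum_i(\partial_i^2-V'(x_i)\partial_i)$. The Poincar\'e inequality holds with a constant $\alpha$ depending only on $r$, and $\alpha=4$ for $r=1$ \cite[Chapter 4]{BGL}. In this section constants and $o(1)$ terms may depend on $r$, but never on $n$, $d$ or $f$. We need two propositions.

\begin{proposition}\label{prop:example}
Let $1\le r\le2$. For every large $t$ there are $n$, $d\le e^{Ct^r}$ and a normalized $f:\R^n\to\HH_d$ with $\|\E\,\one_{|f|\ge t}\|\ge(4-o(1))t^{-2r}$.
\end{proposition}

\begin{proposition}\label{prop:lambda}
Let $1<r<2$. Then $\Lambda(t)\ge(1-o(1))\,t^{2r-2}/4$ as $t\to\infty$.
\end{proposition}

These imply the theorem as follows. Part (a) and the upper bound in (b) come from \eqref{eqn:gks} when $r=1$, and from Theorem \ref{thm:four} with $\alpha=1$ when $r=2$. For $1<r<2$ they come from Propositions \ref{prop:lambda} and \ref{prop:moments}, with $q=2r-2$ and $w=\sqrt t$.

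Proposition \ref{prop:example} gives the lower bound in (b). Taking $t=c(\log d)^{1/r}$ and padding with zeros gives the lower bound in (c) for large $d$. For bounded $d$, use $f=x_1I$.

For the upper bound in (c), we have $\P(\|f\|\ge t)\le6d\,e^{-ct^r}$. This follows from (a) and Theorem \ref{thm:self} when $r>1$, and it is \cite[Theorem 2.7]{HTa} when $r=1$. Now take expectations in
\[
|f|^p\preceq t^{p-2r}|f|^{2r}+\|f\|^p\,\one_{\{\|f\|\ge t\}}\,I,\qquad t=C(\log d)^{1/r}.
\]
For $C$ large, the last term has expectation bounded in terms of $p$ and $r$.

\begin{proof}[Proof of Proposition \ref{prop:example}]
Fix a nonzero real $\chi\in C_c^\infty(0,1)$. Let $\psi$ be the odd function with $\psi(x)=\kappa\,e^{V(x)/2}\chi((x-t)/\sqrt t)$ for $x>0$, where $\kappa>0$ is chosen so that $\int\psi'^2d\mu_r=1$. Since $\psi'=\kappa e^{V/2}(\frac12x^{r-1}\chi+t^{-1/2}\chi')$ for $x>0$, we have
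\[
\int\psi^2\,d\mu_r=(4+o(1))\,t^{2-2r}.
\]
Choose $1\le B\le e^{Ct^r}$ bounding $|\psi|$, $|\psi'|$ and $|\psi''|$. Let $n=\lceil t^8B^6\rceil$ and $d=n+1$, and let $e_0,\dots,e_n$ be the standard basis of $\C^d$. With $k(x)=\max(-t,\min(x,t))$, define
\[
y=\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i)e_i,\qquad S=\frac1n\sum_{i=1}^n\psi'(x_i)^2,\qquad\theta=\max(1,S)^{-1/2},
\]
\[
f=\sum_{i=1}^nk(x_i)\,e_ie_i^*+\theta\,(e_0y^*+ye_0^*).
\]
The function $f$ is odd, hence centered. For a unit vector $\xi$, almost everywhere,
\[
(\partial_if)\xi=\Big(k'(x_i)\xi_i+\frac{\theta\psi'(x_i)}{\sqrt n}\xi_0\Big)e_i
+\frac{\theta\psi'(x_i)}{\sqrt n}\xi_i\,e_0+(\partial_i\theta)(e_0y^*+ye_0^*)\xi .
\]
Consider the $\ell_2$ norm over $i$ of each of the three terms. For the first it is at most $1$, because $k'\psi'=0$ and $\theta^2S\le1$. For the second it is at most $B/\sqrt n$. For the third it is at most $B^3/\sqrt n$, because $|y|\le B$ and $|\nabla\theta|\le|\nabla S|/2\le B^2/\sqrt n$. So $f$ is $(1+2t^{-4})$-Lipschitz.

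Both $S$ and $|y|^2$ have variance at most $B^4/n\le t^{-8}$. With probability at least $1-2t^{-2}$ they are both within $t^{-3}$ of their means. On this event $s:=\theta|y|$ satisfies $s^2=(4+o(1))t^{2-2r}$, and in particular $s\le3$.

The span of $e_0$ and of the $e_i$ with $|x_i|\ge t$ is invariant under $f$. On it, the diagonal part of $f$ has eigenvalues in $\{0,\pm t\}$, and the off-diagonal part has norm $s$. So every eigenvalue of $f$ on this subspace has modulus in $[0,s]\cup[t-s,t+s]$. Computing $f^2e_0$ directly, we get
\[
s^4+t^2s^2=e_0^*f^4e_0\le s^4+(t+s)^4\,e_0^*\one_{|f|\ge t-s}\,e_0 .
\]
Therefore $\E\,e_0^*\one_{|f|\ge t-3}\,e_0\ge(4-o(1))t^{-2r}$. The normalized function $f/(1+2t^{-4})$ satisfies the same bound at level $t-4$, and it remains to replace $t$ by $t+4$.
\end{proof}

For $r<2$ there is no positive curvature. We first obtain a substitute for functions whose frequencies are bounded.

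\begin{lemma}\label{lem:band}
Let $1<r<2$, $R\ge1$ and $K=R^{2r-2}/4$. Let $h:\R^n\to\HH_d$ be bounded and $1$-Lipschitz, and let $\zeta:\R^n\to\C^d$ lie in the spectral subspace of $-\LL$ for $[0,K]$. Then, uniformly in $h$ and $\zeta$ as $R\to\infty$,
\[
|\E\,\zeta^*(h-\E h)\zeta|\le(1+o(1))\,R\,\|\zeta\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $W^2=\sum_i\E\,|x_i|^{4-2r}|\partial_i\zeta|^2$. Since $2\EE(\zeta)^{1/2}\le R^{r-1}\|\zeta\|_2$, it suffices to prove, for every $\eps>0$, that
\begin{align}
W&\le\big((1+\eps)R^{2-r}+C_\eps\big)\,\EE(\zeta)^{1/2},\label{eqn:W}\\
|\E\,\zeta^*(h-\E h)\zeta|&\le2\|\zeta\|_2\big((1+\eps)W+C_\eps\,\EE(\zeta)^{1/2}\big).\label{eqn:cov}
\end{align}

\emph{Proof of \eqref{eqn:W}.} The operator $-\LL$ is a sum of commuting nonnegative one-dimensional operators, so $\zeta$ has spectrum in $[0,K]$ for each of them. By Fubini's theorem we may assume that $n=d=1$ and that $\zeta$ is real.

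Let $\sigma(x)=V'(x)/2$ for $|x|\ge1$ and $\sigma(x)=x/2$ otherwise. Expanding $\int(w'-\sigma w)^2d\mu_r\ge0$ and integrating by parts gives
\begin{equation}\label{eqn:hardy}
\EE(w)\ge\int(\sigma V'-\sigma'-\sigma^2)\,w^2\,d\mu_r\ge\int\big(\tfrac14|x|^{2r-2}-1\big)w^2\,d\mu_r
\end{equation}
for compactly supported $w$. The inequality between the outer terms extends to $D(\EE)$ by density.

Choose $(1+\eps)^{2-2r}<\gamma<1$ and let $U=\frac\gamma4(1+x^2)^{r-1}$. Since $4r-6<2r-2$, we have $U+U'^2\le\frac14|x|^{2r-2}+C_\eps$. For real $u\in L^2$, let $U_N=\min(U,N)$ and $w_s=e^{sU_N}P_su$. For $0<s\le1$, inequality \eqref{eqn:hardy} gives
\[
\frac12\frac d{ds}\|w_s\|_2^2=\int(U_N+s^2U_N'^2)\,w_s^2\,d\mu_r-\EE(w_s)\le C_\eps\|w_s\|_2^2 .
\]
Integrating and letting $N\to\infty$, we get $\|e^UP_1u\|_2\le C_\eps\|u\|_2$.

By the spectral assumption, $\zeta=P_1v$ with $\|v'\|_2\le e^K\|\zeta'\|_2$. Since $V$ is convex, two copies of the diffusion driven by the same Brownian motion never move apart, which gives the standard bound $|(P_1v)'|\le P_1|v'|$. Hence
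\[
\|e^{U-K}\zeta'\|_2\le C_\eps\|\zeta'\|_2 .
\]
For $|x|\ge(1+\eps)R$ we have $U-K\ge c_\eps|x|^{2r-2}$, by the choice of $\gamma$. So $|x|^{2-r}\le(1+\eps)R^{2-r}+C_\eps e^{U-K}$ for all $x$, and \eqref{eqn:W} follows.

\emph{Proof of \eqref{eqn:cov}.} Let $T$ be the increasing map sending the standard Gaussian measure to $\mu_r$, and let $\beta=2/r\in(1,2)$. The map $T$ is odd and $C^1$. Put $x=T(z)$ and let $z\to\infty$. Comparing the logarithms of the two tails gives $z^2\sim\beta x^r$. The derivative $T'(z)$ is the ratio of the two hazard rates, so $T'(z)\sim z/x^{r-1}$. Thus
\[
T'(z)\sim c\,z^{\beta-1}\qquad\text{and}\qquad T'(z)^2\sim\beta x^{2-r}.
\]
Let $Z$ be a standard Gaussian variable. Since $|\cdot|^{\beta-1}$ is subadditive, these asymptotics give, for all $z\in\R$ and $0\le\rho\le1$,
\begin{equation}\label{eqn:weight}
T'(z)\Big(\E\,T'\big(\rho z+\sqrt{1-\rho^2}\,Z\big)^2\Big)^{1/2}\le(\beta\rho^{\beta-1}+\eps)\,|x|^{2-r}+C_\eps .
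\end{equation}

We know that $W<\infty$, and we no longer need the spectral assumption. Since $h$ is bounded, we may assume that $\zeta$ is bounded, by projecting its values onto large balls. Let $G,G^\rho$ be standard Gaussian vectors in $\R^n$ with correlation $\rho$, and let $Y,Y^\rho$ be their coordinatewise images under $T$. We use the Gaussian covariance identity \cite{BGH}
\[
\mathrm{Cov}(u(G),v(G))=\int_0^1\E\langle\nabla u(G),\nabla v(G^\rho)\rangle\,d\rho,
\]
valid when $u,v$ and their gradients are square integrable. Applied to the entries of $\zeta\zeta^*$ and $h$, it gives
\[
\E\,\zeta^*(h-\E h)\zeta=2\int_0^1\sum_i\E\Big[T'(G_i)T'(G_i^\rho)\re\big\langle\partial_i\zeta(Y),\partial_ih(Y^\rho)\zeta(Y)\big\rangle\Big]d\rho .
\]
Here $\sum_i|\partial_ih(Y^\rho)\zeta(Y)|^2\le|\zeta(Y)|^2$. By Cauchy--Schwarz and \eqref{eqn:weight}, the integrand is at most
\[
\|\zeta\|_2\big((\beta\rho^{\beta-1}+\eps)W+C_\eps\,\EE(\zeta)^{1/2}\big)
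\]
in absolute value. Since $\int_0^1\beta\rho^{\beta-1}d\rho=1$, this proves \eqref{eqn:cov}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lambda}]
Fix $0<a<b<b'<1$. Suppose that $f$ is normalized and that $\zeta$ satisfies \eqref{eqn:top} with $\EE(\zeta)\le(at)^{2r-2}/4$. We derive a contradiction once $t$ is large in terms of $r,a,b,b'$. Since $a<1$ is arbitrary, this proves the proposition.

Let $K=(bt)^{2r-2}/4$. On $L^2(\mu_r^{\otimes n};\C^d)$ define $Q=(I+\LL/K)_+$ by the spectral theorem, and let $\tilde\zeta=Q\zeta$. Then $\tilde\zeta$ has spectrum in $[0,K]$, and
\begin{equation}\label{eqn:mass}
1\ge\|\tilde\zeta\|_2\ge\E\,\zeta^*Q\zeta\ge1-\EE(\zeta)/K\ge1-(a/b)^{2r-2}>0 .
\end{equation}

We first show that $\tilde\zeta$ is still nearly contained in the top eigenspaces of $f$. Fix a cutoff $0\le\phi_1\le1$ equal to $0$ on $(-\infty,b']$ and to $1$ on $[1,\infty)$. Let $g=\phi_1(f/t)$. Then $g\zeta=\zeta$, and $g$ is $L$-Lipschitz with $L=[\phi_1]/t$, by Lemma \ref{lem:loc}. Let $J=(I-\LL/K)^{-1}$. For unit vectors $u,v$ in $L^2$, substituting $u=Ju-\LL Ju/K$ and $v=Jv-\LL Jv/K$ and integrating by parts gives
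\[
\E\langle v,(gJ-Jg)u\rangle=\frac1K\sum_i\E\Big[\langle\partial_iJv,(\partial_ig)Ju\rangle-\langle(\partial_ig)Jv,\partial_iJu\rangle\Big].
\]
We have $\|Ju\|_2\le1$ and $\EE(Ju)\le K$, and likewise for $v$. So $\|gJ-Jg\|\le2L/\sqrt K=o(1)$. Now $Q$ is a fixed continuous function of the positive contraction $J$, namely $y\mapsto(2-1/y)_+$. Approximating this function by polynomials on $[0,1]$ gives $\|gQ-Qg\|=o(1)$. Hence
\begin{equation}\label{eqn:leak}
\|\one_{f<b't}\,\tilde\zeta\|_2\le\|\tilde\zeta-g\tilde\zeta\|_2=\|(Qg-gQ)\zeta\|_2=o(1).
\end{equation}

Next we truncate $f$ without increasing its Lipschitz constant. Let $\kappa\in C_c^\infty(\R)$ be the autocorrelation of a nonnegative bump function, scaled so that $\kappa(0)=1$. Let $\phi_2(x)=\int_0^x\kappa(y/M)\,dy$, with $M$ fixed and so large that $\phi_2(b')>b$. The cutoff $\phi_2$ is bounded and nondecreasing, and $|\phi_2(x)|\le|x|$. Also $[\phi_2]=1$, because $\kappa$ has a nonnegative Fourier transform. So $h=t\phi_2(f/t)$ is bounded and $1$-Lipschitz, and $\|\E h\|\le\|\E f^2\|^{1/2}\le\sqrt\alpha$ by \eqref{eqn:gks}.

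Since $h\succeq t\phi_2(b')I-2t\|\phi_2\|_\infty\one_{f<b't}$, inequalities \eqref{eqn:mass} and \eqref{eqn:leak} give
\[
\E\,\tilde\zeta^*(h-\E h)\tilde\zeta\ge(\phi_2(b')-o(1))\,t\,\|\tilde\zeta\|_2^2 .
\]
Lemma \ref{lem:band} with $R=bt$ bounds the left side by $(b+o(1))\,t\,\|\tilde\zeta\|_2^2$. For large $t$ this contradicts $\phi_2(b')>b$.
\end{proof}

\end{document}
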